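\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hV}{\widehat{\mathbf{V}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pI}{p_{\mathrm{I}}}
\newcommand{\pS}{p_{\mathrm{S}}}
\newcommand{\dKL}{\mathsf{d}_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

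\begin{document}

\title{A Short Convergence Proof for Matrix Exponential Learning with Reduced Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix exponential learning (MXL) lets the links of a network learn a Nash equilibrium from noisy gradient matrices. Li and Assaad reduced its signaling load in two ways, by feeding back random entries of the gradient or by feeding it back at random times. Their main result is that both variants converge almost surely to a globally stable equilibrium. We give one short proof for both. It uses only the Lipschitz continuity of the exponential update, which we prove in a few lines, and the convergence of one square-integrable martingale. The noise may be unbounded and the equilibrium may have any rank. The same estimate recovers both convergence rate bounds. Two examples delimit the statement: stability must be understood in its usual strict sense, and at a singular equilibrium the actions can converge while the quantum Kullback--Leibler divergence does not tend to zero.
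\end{abstract}

\section{Introduction}

Resource allocation in multi-antenna networks leads to games in which each player selects a positive semidefinite matrix under a trace constraint. The MXL algorithm of \cite{MBNS} learns a stable Nash equilibrium (NE) of such a game, but every receiver has to return a full gradient matrix at every iteration. Li and Assaad \cite{LA} proposed two cheaper variants: \emph{i}) MXL-I, in which each entry is returned with some probability; \emph{ii}) MXL-S, in which the whole matrix is returned with some probability. Their main result \cite[Thms.~1 and~3]{LA} is the almost sure (a.s.) convergence of both variants.

The analysis in \cite{LA} starts from an entropy inequality of \cite{MBNS}. For each variant it splits the error into three series, which it controls with Doob's inequality and an additional bound on the gradient estimates. Its last step shows that the iterates cannot stay away from the NE forever, and this gives convergence along a subsequence. The shortest general argument that we know is the one for mirror descent in \cite[App.~C]{OMD}; see also \cite[Thm.~4.7]{MZ}. Given a strongly convex regularizer, one shows that the divergence to the NE has a limit and extracts a subsequence converging to the NE. One then concludes by \emph{reciprocity}, the assumption that convergence of the actions forces the divergence to zero. However, reciprocity for regularizers of this kind requires the action set to be a polytope \cite[Thm.~1]{Pau}. For matrix actions it is available at a positive definite NE, but not in general.

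In this paper we follow the actions themselves. A telescoping sum shows that the steps taken far from the NE have finite total size. Since the update map is Lipschitz and the accumulated noise converges, late excursions from the NE must be small. This is the whole proof. It needs no strong convexity of the entropy, conjugate duality, limit of the divergence, or reciprocity. The feedback strategy enters only through two moments. The one result quoted without proof is that a martingale bounded in $L^2$ converges a.s.\ and in $L^2$ \cite[Sec.~12.1]{Wil}.

The ingredients have known antecedents. The excursion argument is adapted from proofs that gradients vanish along gradient methods \cite{BT,Ora}; see also \cite{AIS}. Our potential is the Fenchel coupling of \cite{MBNS,MZ} up to a constant. The one-step inequality for it is known (e.g., \cite[Lemma~1]{Lot}), and we derive it by the device used in the standard proof of Klein's inequality \cite{Car}. Our contribution is to combine these into a short and complete proof.

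Two points in the wording of the result in \cite{LA} need correction. First, the stability inequality is displayed without its equality case, and convergence fails if this case is dropped. Second, convergence to the NE is identified with the vanishing of the divergence. We prove convergence to the NE in all cases, and the vanishing of the divergence when the NE is positive definite. We show that the latter can be false for a singular NE.

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:I} and~\ref{sec:S} treat MXL-I and MXL-S, with theorems numbered as in \cite{LA}. Section~\ref{sec:ex} contains the two examples, and Section~\ref{sec:concl} concludes. The a.s.\ convergence results use only Appendices~\ref{app:G} and~\ref{app:main}.

We write $\bX=\diag(\bX_k)_{k=1}^K$ for a profile of Hermitian matrices, $\ip{\bX}{\bY}=\tr(\bX\bY)$, and $\circ$ for the entrywise product. All norms and distances are Frobenius.

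\section{System Model and MXL Algorithm}\label{sec:model}

\subsection{Problem formulation}

There are $K$ links, and link $k$ chooses $\bX_k$ to maximize a utility $u_k(\bX)$ that is concave in $\bX_k$. The feasible profiles form the compact set
\[
\cX=\{\bX:\ \bX_k\succeq0,\ \tr\bX_k\le1\text{ for all }k\}.
\]
As in the analysis of \cite{LA}, the trace budgets are set to one; Remark~\ref{rem:budget} covers other values. The utilities are smooth. All we use of this is that the profile of individual gradients $\bV(\bX)=\diag(\nabla_{\bX_k}u_k(\bX))_{k=1}^K$ is continuous on $\cX$. Let $L=\max_{\cX}\|\bV\|$, and let $\bX^*$ be a NE.

\subsection{MXL algorithm}

Define the map $G$ blockwise by
\[
G(\bY)_k=\frac{\exp(\bY_k)}{1+\tr\exp(\bY_k)}.
\]
Starting from any fixed Hermitian profile $\bY(0)$, all the schemes below take the form
\begin{equation}\label{eq:mxl}
\bX(n)=G(\bY(n-1)),\quad \bY(n)=\bY(n-1)+\bU(n).
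\end{equation}
The original MXL has $\bU(n)=\gamma_n\hV(n)$, where $\hV(n)$ is a Hermitian estimate of the gradient. Let $\cF_n$ be the history up to the end of iteration $n$. The noise and the step-sizes satisfy the following conditions.

\emph{A1}. $\hV(n)=\bV(\bX(n))+\bZ(n)$, with $\E[\bZ(n)\mid\cF_{n-1}]=0$ and $\E[\|\bZ(n)\|^2\mid\cF_{n-1}]\le\sigma^2$.

\emph{A2}. $\gamma_n>0$, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.

By A1, the constant $C=\sup_n\E\|\hV(n)\|^2$ is at most $L^2+\sigma^2$. The random draws that govern the feedback at iteration $n$ are independent of the pair $(\cF_{n-1},\bZ(n))$.

\section{MXL with Incomplete Feedback}\label{sec:I}

The first strategy of \cite{LA} is as follows.

\emph{S1}. $\bU(n)=\gamma_n\boldsymbol{\Delta}(n)\circ\hV(n)$, where $\boldsymbol{\Delta}(n)$ is a symmetric matrix whose entries are Bernoulli variables with mean $\pI\in(0,1]$.

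\subsection{Convergence of MXL-I}

The NE is assumed to be globally stable.

\emph{A3}. $\varphi(\bX):=\ip{\bX^*-\bX}{\bV(\bX)}\ge0$ for all $\bX\in\cX$.

Let $\cX_0=\{\bX\in\cX:\varphi(\bX)=0\}$, and call the stability \emph{strict} if $\cX_0=\{\bX^*\}$. Strictness is part of the usual definition \cite[Def.~2.3]{MZ}. It is tacit in \cite{MBNS,LA}, where A3 is said to make the NE unique. Our statements cover both readings.

The divergence studied in \cite{LA} is $d_n=\dKL(\bX^*,\bX(n))$, where, with $0\log0=0$,
\begin{align*}
\dKL(\bX^*,\bX)=\sum_{k}\Big[&\tr\big(\bX_k^*(\log\bX_k^*-\log\bX_k)\big)\\
&+(1-\tr\bX_k^*)\log\frac{1-\tr\bX_k^*}{1-\tr\bX_k}\Big].
\end{align*}
We work instead with the potential
\[
f(\bY)=\sum_k\log\big(1+\tr\exp(\bY_k)\big)-\ip{\bX^*}{\bY}.
\]

\begin{lemma}\label{lem:G}
The map $G$ is $1$-Lipschitz, $f\ge0$, and for all $\bY$ and $\bU$,
\begin{equation}\label{eq:step}
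0\le f(\bY+\bU)-f(\bY)-\ip{G(\bY)-\bX^*}{\bU}\le\tfrac12\|\bU\|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:G}.
\end{IEEEproof}

The next lemma applies to any feedback strategy for which
\begin{equation}\label{eq:mom}
\E[\bU(n)\mid\cF_{n-1}]=a_n\bV(\bX(n)),\quad \E\|\bU(n)\|^2\le Cb_n,
\end{equation}
with deterministic $a_n,b_n>0$.

\begin{lemma}\label{lem:main}
Let A3 and \eqref{eq:mom} hold, with $a_n\to0$, $\sum_na_n=\infty$ and $\sum_nb_n<\infty$. Then $\dist(\bX(n),\cX_0)\to0$ a.s.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{theorem}\label{thm:I}
Under A1--A3, the iterates of MXL-I satisfy $\dist(\bX(n),\cX_0)\to0$ a.s. If the stability is strict, then
\[
\bX(n)\to\bX^*\quad\text{a.s.}
\]
If in addition $\bX^*\succ0$, then $d_n\to0$ a.s.
\end{theorem}
\begin{IEEEproof}
Every entry of $\boldsymbol{\Delta}(n)$ has first and second moments equal to $\pI$. Hence \eqref{eq:mom} holds with $a_n=\pI\gamma_n$ and $b_n=\pI\gamma_n^2$, and Lemma~\ref{lem:main} applies by A2. The last claim follows because $\dKL(\bX^*,\cdot)$ is continuous at $\bX^*$ when $\bX^*\succ0$.
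\end{IEEEproof}

\begin{remark}\label{rem:budget}
For budgets $\tr\bX_k\le A_k$, multiply the $k$-th block of $G$ and the $k$-th logarithm in $f$ by $A_k$. The Lipschitz constant and the upper bound in \eqref{eq:step} are multiplied by $\max_kA_k$. The proof that the actions converge is otherwise unchanged.
\end{remark}

\subsection{Convergence rate of MXL-I}

Substituting $\bX(n)=G(\bY(n-1))$ in the divergence gives
\begin{equation}\label{eq:df}
d_n=f(\bY(n-1))+h,
\end{equation}
where $h$ is the constant
\[
h=\sum_k\big[\tr(\bX_k^*\log\bX_k^*)+(1-\tr\bX_k^*)\log(1-\tr\bX_k^*)\big].
\]
Thus \eqref{eq:step} also controls $D_n=\E[d_n]$. The rate bounds assume strong stability.

\emph{A4}. There is $B>0$ such that $\varphi(\bX(n))\ge Bd_n$ for all $n$.

In \cite{LA} this inequality is imposed on all of $\cX$. We ask for it only along the iterates, since $\varphi$ is bounded on $\cX$ and $\dKL(\bX^*,\cdot)$ is not. As in the proofs of \cite{LA}, both rate theorems take $\gamma_n\le\gamma_1$ for all $n$.

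\begin{lemma}\label{lem:rate}
Let A4 and \eqref{eq:mom} hold. Put $r_n=b_n/a_n$ and $\delta=\sup_n(r_n-r_{n+1})/b_n$. If $\delta<B$ and $Ba_n\le1$ for all $n$, then
\[
D_n\le\mu r_n,\quad\text{with}\quad\mu=\max\Big\{\frac{D_1}{r_1},\frac{C}{2(B-\delta)}\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
\end{IEEEproof}

\begin{theorem}\label{thm:rateI}
Assume A1, A2 and A4, and let $\varepsilon=\sup_n(\gamma_n-\gamma_{n+1})/\gamma_n^2$. If $\varepsilon<\pI B<1/\gamma_1$, then MXL-I satisfies
\[
D_n\le\max\Big\{\frac{D_1}{\gamma_1},\frac{\pI C}{2(\pI B-\varepsilon)}\Big\}\gamma_n .
\]
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:rate} with $r_n=\gamma_n$ and $\delta=\varepsilon/\pI$.
\end{IEEEproof}

\section{Sporadic MXL}\label{sec:S}

In the second strategy of \cite{LA}, a link updates only when its receiver reports, and the index of its step-size is drawn at random.

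\emph{S2}. $\bU_k(n)=s_k(n)\hV_k(n)$, with $s_k(n)=\eta_k(n)\gamma_{\widetilde n_k+1}$. Here $\eta_k(n)$ is Bernoulli with mean $\pS\in(0,1]$ and $\widetilde n_k$ is binomial with parameters $(n-1,\pS)$. The two are drawn independently at iteration $n$.

Put $\overline\gamma_n=\E[s_k(n)]$ and $\mathring\gamma_n^2=\E[s_k(n)^2]$, which do not depend on $k$. The following identities are obtained in \cite{LA} by repeated differentiation of a power series. They have a direct probabilistic explanation.

\begin{lemma}\label{lem:sum}
$\sum_n\overline\gamma_n=\sum_n\gamma_n$ and $\sum_n\mathring\gamma_n^2=\sum_n\gamma_n^2$.
\end{lemma}
\begin{IEEEproof}
Let $T_\ell$ be the time of the $\ell$-th head in independent tosses of a coin with bias $\pS$. Then $\Prob[\eta_k(n)=1,\ \widetilde n_k=\ell-1]=\Prob[T_\ell=n]$. As $T_\ell$ is a.s.\ finite, for $q=1,2$ we get
\[
\sum_n\E[s_k(n)^q]=\sum_\ell\gamma_\ell^q\sum_n\Prob[T_\ell=n]=\sum_\ell\gamma_\ell^q ,
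\]
as required.
\end{IEEEproof}

\subsection{Convergence of MXL-S}

\begin{theorem}\label{thm:S}
Theorem~\ref{thm:I} also holds for MXL-S.
\end{theorem}
\begin{IEEEproof}
By independence, \eqref{eq:mom} holds with $a_n=\overline\gamma_n$ and $b_n=\mathring\gamma_n^2$. Lemma~\ref{lem:sum} and A2 give $\sum_na_n=\infty$ and $\sum_nb_n<\infty$, and $a_n^2\le b_n\to0$. Lemma~\ref{lem:main} applies as before.
\end{IEEEproof}

Since $\cX$ is bounded, both variants also converge in mean square under strict stability. This gives the mean-square convergence in \cite[Cors.~1 and~2]{LA} without a rate estimate or a Chernoff bound.

\subsection{Convergence rate of MXL-S}

\begin{theorem}\label{thm:rateS}
Assume A1, A2 and A4. Let $r_n=\mathring\gamma_n^2/\overline\gamma_n$ and $\delta=\sup_n(r_n-r_{n+1})/\mathring\gamma_n^2$. If $\delta<B<1/\gamma_1$, then MXL-S satisfies
\[
D_n\le\max\Big\{\frac{D_1}{\gamma_1},\frac{C}{2(B-\delta)}\Big\}\frac{\mathring\gamma_n^2}{\overline\gamma_n}.
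\]
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:rate}, noting that $r_1=\gamma_1$ and $\overline\gamma_n\le\gamma_1$.
\end{IEEEproof}

Theorems~\ref{thm:rateI} and~\ref{thm:rateS} are the bounds of \cite{LA} with $C/2$ in place of $C$.

\section{Examples}\label{sec:ex}

This section shows that neither qualification in Theorems~\ref{thm:I} and~\ref{thm:S} can be dropped. Both examples use exact gradients ($\bZ=0$). They apply to either variant, with any feedback probability and any step-sizes satisfying A2.

\begin{example}[Strictness]
The failure of mirror descent in bilinear zero-sum games is well known \cite[Thm.~3.1]{OMD}. Take two scalar actions with $u_1=-u_2=(x_1-\frac12)(x_2-\frac12)$, and $\bY(0)\ne0$. The unique NE is $(\frac12,\frac12)$, and A3 holds with $\varphi\equiv0$. By \eqref{eq:mom},
\[
N_n=\sum_{j\le n}\ip{\bX(j)-\bX^*}{\bU(j)}
\]
is then a zero-mean martingale bounded in $L^2$, so its limit is nonnegative with positive probability. The lower bound in \eqref{eq:step}, with \eqref{eq:df}, gives $d_{n+1}\ge d_1+N_n$. Hence, with positive probability, $\liminf_n d_n\ge d_1>0$ and $\bX(n)\not\to\bX^*$.
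\end{example}

\begin{example}[Singular equilibrium]\label{ex:sing}
Take two links with $2\times2$ actions and a common utility,
\[
\bX_k=\begin{pmatrix}x_k&w_k\\ \overline w_k&y_k\end{pmatrix},\quad
u_k=2x_1+2x_2+2\,\mathrm{Re}(w_1\overline w_2).
\]
The utility is affine in each action, and
\[
\bV_k(\bX)=\begin{pmatrix}2&w_{3-k}\\ \overline w_{3-k}&0\end{pmatrix}.
\]
The profile $\bX_1^*=\bX_2^*=\diag(1,0)$ is a NE. Since $|w_k|^2\le x_ky_k\le x_k(1-x_k)$, we have
\[
\varphi(\bX)\ge2\sum_k\big(1-x_k-|w_k|^2\big)\ge2\sum_k(1-x_k)^2 .
\]
As $x_k=1$ forces $\bX_k=\bX_k^*$, the stability is strict.
\end{example}

\begin{proposition}\label{prop:sing}
In Example~\ref{ex:sing}, start from $\bY_k(0)=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ for $k=1,2$. Then $\bX(n)\to\bX^*$ a.s., but $\Prob[d_n\to0]=0$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:sing}.
\end{IEEEproof}

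Thus no argument that passes through $d_n\to0$ can prove convergence to the NE in general. A related $2\times2$ computation appears in \cite{SVX}, where the off-diagonal score converges and the divergence decays slowly. Here the two links reinforce each other's off-diagonal scores, which grow fast enough to keep the divergence from vanishing.

\section{Conclusion}\label{sec:concl}

The a.s.\ convergence of MXL with incomplete or sporadic feedback follows from a Lipschitz bound, a telescoping sum and one convergent martingale. Any other feedback strategy is covered once its two moments satisfy the conditions of Lemma~\ref{lem:main}. The divergence remains useful for rates under strong stability, but at a singular equilibrium its vanishing is a strictly stronger property than convergence of the actions.

\appendices

\section{Proof of Lemma~\ref{lem:G}}\label{app:G}

It suffices to treat one block. Since $\bX^*\succeq0$ and $\tr\bX^*\le1$,
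\[
\ip{\bX^*}{\bY}\le\max\{0,\lambda_{\max}(\bY)\}\le\log(1+\tr e^{\bY}),
\]
so $f\ge0$.

The matrix $\bP=\diag(G(\bY),1-\tr G(\bY))$ is positive definite with trace one, and $\log\bP$ differs from $\diag(\bY,0)$ by a multiple of the identity. Define $\bP'$ from $\bY'$ in the same way. Let $(\bv_i)$ and $(\bv_j')$ be orthonormal eigenbases of $\bP$ and $\bP'$, with eigenvalues $\alpha_i,\alpha_j'\in(0,1]$. Then
\begin{align*}
\bv_i^\dagger(\bP-\bP')\bv_j'&=(\alpha_i-\alpha_j')\,\bv_i^\dagger\bv_j',\\
\bv_i^\dagger(\log\bP-\log\bP')\bv_j'&=(\log\alpha_i-\log\alpha_j')\,\bv_i^\dagger\bv_j'.
\end{align*}
Frobenius products can be computed entrywise in this pair of bases, and $(\alpha-\alpha')^2\le(\alpha-\alpha')(\log\alpha-\log\alpha')$ on $(0,1]$. Therefore
\begin{align}
\|G(\bY)-G(\bY')\|^2&\le\|\bP-\bP'\|^2\nonumber\\
&\le\ip{\bP-\bP'}{\log\bP-\log\bP'}\nonumber\\
&=\ip{G(\bY)-G(\bY')}{\bY-\bY'},\label{eq:coco}
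\end{align}
where the equality uses $\tr(\bP-\bP')=0$. By the Cauchy--Schwarz inequality, $G$ is $1$-Lipschitz.

Differentiating the power series under the trace gives $\nabla\tr e^{\bY}=e^{\bY}$, so $\nabla f=G-\bX^*$. The middle expression in \eqref{eq:step} thus equals
\[
\int_0^1\ip{G(\bY+t\bU)-G(\bY)}{\bU}\,dt .
\]
The integrand is nonnegative by \eqref{eq:coco}, and at most $t\|\bU\|^2$ by the Lipschitz bound. This proves \eqref{eq:step}.

\section{Proof of Lemma~\ref{lem:main}}\label{app:main}

Taking expectations in \eqref{eq:step} and using \eqref{eq:mom}, we get
\begin{equation}\label{eq:mean}
\E f(\bY(n))\le\E f(\bY(n-1))-a_n\E\varphi(\bX(n))+\tfrac C2b_n .
\end{equation}
Since $f\ge0$ and $\varphi\ge0$, summing over $n$ gives
\begin{equation}\label{eq:sum}
\E\sum_na_n\varphi(\bX(n))\le f(\bY(0))+\tfrac C2\sum_nb_n<\infty .
\end{equation}
Also by \eqref{eq:mom},
\begin{equation}\label{eq:M}
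\bM(n)=\bY(n)-\bY(0)-\sum_{j\le n}a_j\bV(\bX(j))
\end{equation}
is a martingale with $\E\|\bM(n)\|^2\le C\sum_jb_j$. So, almost surely, $\bM(n)$ converges and the series in \eqref{eq:sum} is finite. Fix such a sample path.

Let $\rho>0$, and call a time $n$ \emph{far} if $\dist(\bX(n),\cX_0)\ge\rho$ and \emph{near} otherwise. By continuity and compactness, $\varphi(\bX(n))$ is bounded below by a positive constant at far times. Hence
\[
\sum_{n\text{ far}}a_n<\infty .
\]
As $\sum_na_n=\infty$, there are infinitely many near times. For large $n$, let $m<n$ be the last near time before $n$, so that $m\to\infty$ as $n\to\infty$. Since $G$ is $1$-Lipschitz,
\begin{align*}
\dist(\bX(n),\cX_0)&\le\rho+\|\bY(n-1)-\bY(m-1)\|\\
&\le\rho+\|\bM(n-1)-\bM(m-1)\|\\
&\quad+La_m+L\sum_{j>m,\ j\text{ far}}a_j .
\end{align*}
The last three terms tend to zero and $\rho$ is arbitrary, which proves the lemma.

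\section{Proof of Lemma~\ref{lem:rate}}\label{app:rate}

Inequality \eqref{eq:mean} uses only \eqref{eq:step} and \eqref{eq:mom}. With \eqref{eq:df} and A4, it gives $D_{n+1}\le(1-Ba_n)D_n+\frac C2b_n$. We have $D_1\le\mu r_1$, and $D_n\le\mu r_n$ implies
\[
D_{n+1}\le\mu r_n-\big(\mu B-\tfrac C2\big)b_n\le\mu(r_n-\delta b_n)\le\mu r_{n+1}.
\]

\section{Proof of Proposition~\ref{prop:sing}}\label{app:sing}

The actions converge by Theorems~\ref{thm:I} and~\ref{thm:S}. To study $d_n$, consider a real matrix $\left(\begin{smallmatrix}z_k&\beta_k\\ \beta_k&0\end{smallmatrix}\right)$ with $\beta_k>0$. Its eigenvalues are $\theta_k>0$ and $z_k-\theta_k<0$, with $\theta_k(\theta_k-z_k)=\beta_k^2$. Its image under $G$ has the off-diagonal entry
\begin{equation}\label{eq:w}
\frac{\beta_k}{2\theta_k-z_k}\cdot\frac{e^{\theta_k}-e^{z_k-\theta_k}}{1+e^{\theta_k}+e^{z_k-\theta_k}}>0 .
\end{equation}
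By induction, $\bY_k(n)$ has this form with $\beta_k(n)\ge1$, and \eqref{eq:w} is $w_k(n+1)$. Put $\beta=\beta_1+\beta_2$. Here $h=0$, so \eqref{eq:df} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:dlow}
d_{n+1}\ge\sum_k(\theta_k-z_k)=\sum_k\frac{\beta_k^2}{\theta_k}\ge\frac{\beta^2}{\theta_1+\theta_2},
\end{equation}
where all scores are taken at time $n$.

Suppose that $d_n\to0$ on a path along which $\bM(n)$ converges. Let $t_n=\sum_{j\le n}a_j$. By \eqref{eq:M}, $z_k(n)=2t_n+O(1)$. By \eqref{eq:dlow}, $\theta_k(n)-z_k(n)\to0$. Then \eqref{eq:w} gives $w_k(n+1)=\beta_k(n)/(2t_n+O(1))$. Using this and \eqref{eq:M} again, choose $\kappa>0$ such that, for all large $n$,
\begin{gather*}
w_k(n+1)\ge\frac{\beta_k(n)}{2(t_n+\kappa)},\\
R_n:=\sum_{j\le n}a_j\big(w_1(j)+w_2(j)\big)-\kappa\le\beta(n).
\end{gather*}
For these $n$,
\begin{equation}\label{eq:R}
R_{n+1}\ge R_n+\frac{a_{n+1}\,\beta(n)}{2(t_n+\kappa)} .
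\end{equation}
Since $\beta(n)\ge2$, the last term is at least $\log(t_{n+1}+\kappa)-\log(t_n+\kappa)$, so $R_n\to\infty$. Once $R_n>0$, we may replace $\beta(n)$ by $R_n$ in \eqref{eq:R} and square, obtaining
\[
R_{n+1}^2\ge R_n^2\Big(1+\frac{a_{n+1}}{t_n+\kappa}\Big)=R_n^2\,\frac{t_{n+1}+\kappa}{t_n+\kappa}.
\]
Thus $R_n^2/(t_n+\kappa)$ is eventually positive and nondecreasing, so $\liminf_n\beta(n)^2/t_n>0$. As $\theta_1+\theta_2=4t_n+O(1)$, inequality \eqref{eq:dlow} now contradicts $d_n\to0$. Since $\bM(n)$ converges a.s., we conclude that $\Prob[d_n\to0]=0$.

\end{document}
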